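# Worst-Case Optimality of Restarted Chebyshev Iteration for Streaming Linear Systems in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Momentum speeds up iterative solvers when the matrix stays fixed. We determine how much of this gain survives when the equations are replaced from time to time. A solver reads a sequence of $n\times n$ systems with a common solution, row by row in a prescribed order, and makes a prescribed number of passes over each system. For every fixed schedule of passes and fixed interval containing the spectra, we prove that, as $n\to\infty$, no randomized algorithm with $o(n^2)$ bits of memory has a smaller worst-case error than the Chebyshev iteration restarted at each change. We also let the parameters grow. If the normal matrices have spectra in $[1,\kappa]$, $\kappa\ge64$, and the system changes every $\tau$ passes, then the optimal number of passes for accuracy $\varepsilon\le10^{-3}$ has order $Q=(\kappa/\tau+\sqrt\kappa)\log(1/\varepsilon)$. The upper bound uses nearly linear memory, and the lower bound holds for memory between $n\log n$ and a constant times $n^2/Q^7$ bits. No span or linearity assumption is made on the solver.**

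***Index Terms*—consistent linear systems, row-action methods, Nesterov acceleration, Chebyshev iteration, memory lower bounds.**

## I. Introduction

We study the iterative solution of a sequence of linear systems

$$A_tx=b_t,\qquad t=1,\dots,K, \tag{1}$$

where the matrices $A_t\in\mathbb R^{n\times n}$ are nonsingular and all the systems have the same solution $x_*$. This is a model for a row-action method whose working set of equations is replaced during the computation. For a fixed system, momentum reduces the dependence on the condition number $\kappa$ of $A^TA$ from $\kappa$ to $\sqrt\kappa$. Liu and Wright [1] obtained the corresponding gain for the randomized Kaczmarz algorithm [2].

Liu, Liu and Zhang [3] proposed to carry Nesterov's momentum across the changing working sets of the greedy randomized Kaczmarz algorithm [4]. Their analysis measures the momentum in a norm defined by the current working set, and its induction passes from one such norm to the next without accounting for the change. This raises a basic question. How long must a set of equations be kept before acceleration is possible, and can anything besides the iterate be usefully carried over to the next set?

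Three lines of work bear on this question.

- The Chebyshev rate is optimal for a fixed matrix that is accessible only through matrix-vector products [5]–[7]. A row-action method, however, sees every entry, and may keep rows, sketches or parts of a factorization.
- Acceleration can fail in decentralized optimization over changing networks [8], [9]. These bounds assume that iterates are formed by prescribed local linear operations.
- Lower bounds that assume only limited memory are known for one-pass regression [10], [11]. In particular, $o(n^2)$ bits force $\Omega(n\log(1/\varepsilon))$ independent isotropic Gaussian equations to be read [12]–[14]. These results give no dependence on $\kappa$ and do not allow an equation to be read twice.

We answer the question in the worst case, for all algorithms with subquadratic memory that read the rows in a prescribed order. For a fixed schedule and $n\to\infty$, we find the optimal error exactly (Theorem 1). A pass is worth exactly one product with $A_t^TA_t$, and only the iterate is worth keeping when the system changes. For parameters that grow polynomially with $n$, in the range given in Theorem 2, we find the optimal number of passes up to a constant factor. Keeping each system for $\tau$ passes gives a speed-up of order $\min\{\tau,\sqrt\kappa\}$ and no more. These results show what conditioning alone can guarantee. They do not decide how the algorithm of [3] behaves on its own greedy sets.

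The rest of the paper has four sections. Section II describes the model and the restarted Chebyshev algorithm. Section III states the main theorems, proves the upper bounds, and reduces the lower bounds to a marking process on trees. Section IV constructs the worst-case systems, and Section V concludes.

## II. The restarted Chebyshev algorithm

We write $\|\cdot\|$ for the Euclidean or spectral norm and $|M|$ for the entrywise absolute value of a matrix. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. We use $h$, $I$ and $D$ for differential entropy, mutual information and relative entropy, and use their standard properties [15].

An *input* is a sequence (1) with $1/2\le\|x_*\|\le2$. A *schedule* is a list $\tau_1,\dots,\tau_K$ of positive integers. In stage $t$, the equations of $A_tx=b_t$ are presented one at a time, from first to last, and this pass is made $\tau_t$ times.

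A *$B$-bit algorithm* keeps one of $2^B$ states between consecutive equations. Its next state is an arbitrary measurable function of the current state, the exact current equation, the position in the stream and a random seed. The seed is independent of the input and is not counted as memory. The output $\hat x$ is a function of the last state and the seed. As in [3], accuracy is measured by the relative solution error

$$\mathrm{RSE}=\|\hat x-x_*\|^2/\|x_*\|^2 .$$

Suppose that the spectrum of $A_t^TA_t$ lies in $[1,\kappa]$. Let $T_j$ be the Chebyshev polynomials and put $\theta=(\kappa+1)/(\kappa-1)$. The following is the classical iteration [16], with restarts.

**Algorithm 1** Restarted Chebyshev algorithm

**Require:** $\kappa$ and cycle lengths $k_t\le\tau_t$.
**Ensure:** $\hat x$.

1. Set $\hat x=0$.
2. In each stage $t$, repeat steps 3–5 a total of $\lfloor\tau_t/k_t\rfloor$ times.
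3. Set $x_0=\hat x$.
4. For $j=0,\dots,k_t-1$, use one pass to compute $s=\theta x_j+\frac{2}{\kappa-1}A_t^T(b_t-A_tx_j)$. Set $x_1=s/\theta$ if $j=0$, and otherwise
$$x_{j+1}=\frac{2T_j(\theta)s-T_{j-1}(\theta)x_{j-1}}{T_{j+1}(\theta)} .$$
5. Set $\hat x=x_{k_t}$.

With $\Theta=\theta I-\frac2{\kappa-1}A_t^TA_t$, we have $\|\Theta\|\le1$ and

$$x_j-x_*=T_j(\Theta)(x_0-x_*)/T_j(\theta). \tag{2}$$

For a compact set $\Lambda\subset(0,\infty)$, define

$$\mathcal E_\tau(\Lambda)=\min_{\deg f\le\tau,\ f(0)=1}\ \max_{\lambda\in\Lambda}|f(\lambda)| .$$

In particular, $\mathcal E_\tau([1,\kappa])=1/T_\tau(\theta)$.

## III. Convergence analysis

**Theorem 1.** *Fix a schedule $\tau_1,\dots,\tau_K$ and sets $\Lambda_1,\dots,\Lambda_K\subset(0,\infty)$, each a finite union of compact intervals of positive length. Consider the inputs for which the spectrum of $A_t^TA_t$ lies in $\Lambda_t$ for every $t$, and put*

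$$\mathcal E=\prod_{t=1}^K\mathcal E_{\tau_t}(\Lambda_t).$$

*(i) A deterministic algorithm with $O(n\log n)$ bits achieves $\mathrm{RSE}\le\mathcal E^2+o(1)$ on every such input as $n\to\infty$. If all $\Lambda_t=[1,\kappa]$, Algorithm 1 with $k_t=\tau_t$ does so.*

*(ii) Let $B=o(n^2)$ and $\delta>0$. There are distributions on such inputs under which $\Pr(\mathrm{RSE}\le\mathcal E^2-\delta)\to0$ as $n\to\infty$, uniformly over all $B$-bit algorithms.*

For example, take $\kappa=10^4$ and the target $\mathrm{RSE}=10^{-6}$. For large $n$, the optimal number of passes is about 34,500 if the system changes after every pass. It is about 3,480 if the system changes every ten passes, and about 380 if it never changes.

**Theorem 2.** *Let $\kappa\ge64$, $\tau\ge1$ and $0<\varepsilon\le10^{-3}$, and put*

$$Q=(\kappa/\tau+\sqrt\kappa)\log(1/\varepsilon).$$

*Consider the inputs whose normal matrices have spectra in $[1,\kappa]$, with $\tau$ passes in every stage and as many stages as needed.*

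*(i) Algorithm 1, with a suitable cycle length, reaches $\mathrm{RSE}\le\varepsilon$ within $CQ$ passes, using $O(n\log(n\kappa/\varepsilon))$ bits.*

*(ii) Let $n\log n\le B\le cn^2/Q^7$. If a $B$-bit algorithm stops after $P$ passes and achieves $\mathrm{RSE}\le\varepsilon$ with probability at least $1/2$ on every such input, then $P\ge cQ$.*

Some memory restriction is necessary, since $O(n^2\log(n\kappa/\varepsilon))$ bits suffice to store the first system accurately and solve it after one pass.

*Proof of the upper bounds:* For Theorem 1(i), write the optimal polynomial of stage $t$ as $1-\lambda q(\lambda)$. Replace $\hat x$ by

$$\hat x+q(A_t^TA_t)A_t^T(b_t-A_t\hat x).$$

This takes $\tau_t$ passes and multiplies the norm of the error by at most $\mathcal E_{\tau_t}(\Lambda_t)$. For $\Lambda_t=[1,\kappa]$, it is the update (2). Only a bounded number of vectors, each of bounded norm, is stored. Rounding their entries to multiples of $n^{-2}$ after each equation changes the output by $O(n^{-1/2})$.

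For Theorem 2(i), take $k_t=k=\min\{\tau,\lceil\sqrt\kappa\rceil\}$. A cycle divides the error by at least $T_k(\theta)\ge1+2k^2/\kappa$, and at least half of the passes of a stage belong to cycles. Hence $C(\kappa/k)\log(1/\varepsilon)\le CQ$ passes suffice.

An error committed in $x_i$ reaches $x_j$ multiplied by $U_{j-i}(\Theta)T_i(\theta)/T_j(\theta)$, where $U_j$ is the Chebyshev polynomial of the second kind. This matrix has norm at most $k+1$, and later cycles are nonexpansive. All stored numbers are $O(\kappa)$, so rounding to a fixed power of $\varepsilon/(n\kappa)$ is enough. ∎

### A. Tree schemes

The lower bounds start from a small system in which information travels slowly along a tree. Each scalar unknown is then replaced by a long vector, and each edge by a random matrix that is too large to remember.

A *scheme* consists of a rooted tree with $N\ge2$ nodes and parent map $p$, a unit vector $w\in\mathbb R^N$, matrices $M_1,\dots,M_K\in\mathbb R^{N\times N}$, and a schedule. Each row of each $M_t$ has one of two types.

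- A *pin at $v$* is a multiple of $e_v^T$.
- A *link at $v$*, for a non-root node $v$, is supported on $\{v,p(v)\}$ and is orthogonal to $w$.

Read the rows according to the schedule, starting with no node marked. A pin at $v$ marks $v$. A link at $v$ marks $p(v)$ if $v$ is already marked, and otherwise does nothing.

The scheme is *admissible* if the root is never marked and no node is marked before all of its children. We put

$$\rho^2=\sum_{v\text{ never marked}}w_v^2,$$

and assume that $\rho>0$.

**Theorem 3.** *Consider an admissible scheme with $P$ passes in total. Let $n\ge2$ and $B\ge n\log n$, and put*

$$\alpha=\frac{\sqrt{N^3PB}}{n},\qquad \zeta=N\alpha\log(e+1/\alpha).$$

*If $\zeta\le c$, there is a distribution on inputs of dimension $n$ with the following properties.*

*(a) Every singular value of $A_t$ is within $\alpha\,\||M_t|\|$ of a singular value of $M_t$.*

*(b) Every $B$-bit algorithm satisfies $\mathbb E\,(1-\mathrm{RSE}/\rho^2)_+\le C\zeta$.*

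The order in which the proof reveals information follows the pointer-chasing arguments of communication complexity [17]. Its main estimate uses independent copies drawn from a posterior distribution. This device, and the exchange of one piece of side information for another, appear for i.i.d. Gaussian regression in [13], [14], with a precursor in [10]. Here we need a version for nearly orthogonal matrices whose loss is a vanishing fraction of the dimension, because the losses add up along the tree.

### B. Two entropy estimates

Let $\omega_a$ be the area of the $a$-dimensional unit sphere. Stirling's inequality gives

$$\log\omega_a\le1+\frac a2\log\frac{2\pi e}{a+1}. \tag{3}$$

**Lemma 1.** *Let $y\in\mathbb R^d$ be random with $\|y\|\le4$. Suppose that the side information $\mathcal G$ determines a subspace $V$ of dimension $j-1<d$, and put $r=\operatorname{dist}(y,V)$. Then*

$$h(y\mid\mathcal G)\le(d-j)\,\mathbb E\log r+\log\omega_{d-j}+\frac j2\log\frac{32\pi e}{j}.$$

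*Proof:* Put $s=16/j$. Polar coordinates in $V^\perp$ show that

$$u(y)=\frac{2(2\pi s)^{-j/2}e^{-\|y\|^2/(2s)}}{\omega_{d-j}\operatorname{dist}(y,V)^{d-j}}$$

is a probability density. The claim follows from $h(y\mid\mathcal G)\le-\mathbb E\log u(y)$. ∎

Now let $1/d\le\alpha\le1/4$ and $\sigma=\alpha/(3\sqrt d)$. A *label* is a pair $L=(O,\Gamma)$ of $d\times d$ matrices, and its associated matrix is $G=O+\sigma\Gamma$. Let $\mu$ be the law under which $O$ is Haar orthogonal and $\Gamma$ is an independent standard Gaussian matrix. The small Gaussian part keeps the conditional laws below nonsingular.

The next lemma says that being told $Gy$ instead of $G$ is of almost no additional help in locating $y$, unless much is already known about $G$.

**Lemma 2.** *Let $W,L,y$ be jointly distributed, with $\|\sigma\Gamma\|\le\alpha$ and $\|y\|\le2$. Suppose that*

$$H:=\mathbb E\,D(\mathbb P_{L\mid W}\|\mu)<\infty,\qquad h_0:=h(y\mid W,L)\ge-\frac d2\log d .$$

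*Then*

$$h(y\mid W,Gy)\ge h_0-\frac{H}{\alpha d}-C\alpha d\log(1/\alpha).$$

*Proof:* Put $\ell=\lceil\alpha d\rceil$, so that $\ell\le2\alpha d\le d/2$. Given $(W,L)$, draw $y_1,\dots,y_\ell$ independently from the conditional law of $y$, and call the joint law $\mathbb P$. Define

$$z_j=Gy_j,\qquad r_j=\operatorname{dist}\big(y_j,\operatorname{span}(y_1,\dots,y_{j-1})\big),$$

and let $\mathcal G_j$ consist of $W$ and the triples $(y_i,Oy_i,\Gamma y_i)$ with $i<j$.

We have $h_0=h(y_j\mid W,L,y_1,\dots,y_{j-1})$. Since $j\le d/2$ and $j\log(d/j)\le d$, Lemma 1 and (3) give

$$h_0\le(d-j)\,\mathbb E\log r_j-\frac d2\log d+Cd .$$

Therefore

$$\mathbb E\log r_j\ge-C. \tag{4}$$

Next, define a reference law $\mathbb Q$ under which $W,L,y_1,\dots,y_\ell$ are independent. Under $\mathbb Q$, the variable $W$ keeps its marginal law, $L$ has law $\mu$, and each $y_j$ is uniform on the ball of radius 2. If $\beta$ is the volume of this ball, then

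$$D(\mathbb P\|\mathbb Q)=H+\ell(\log\beta-h_0). \tag{5}$$

Under $\mathbb Q$, given $\mathcal G_j$ and $y_j$, the vector $z_j$ equals a known vector plus $r_j(u+\sigma g)$. Here $u$ is uniform on the unit sphere of a known subspace of dimension $d-j+1$, and $g$ is an independent standard Gaussian vector in $\mathbb R^d$.

We bound the density of this vector. The unit normal of a sphere has $\ell_1$-norm at least one, and a line meets the sphere at most twice. Projecting along each coordinate axis in turn shows that a Gaussian density with covariance $\sigma^2I$ on $\mathbb R^k$ has surface integral at most $2k(2\pi\sigma^2)^{-1/2}$ over any sphere. We apply this with $k=d-j+1$, and bound the density in the other $j-1$ directions by its maximum. The conditional density of $z_j$ under $\mathbb Q$ is thus at most $r_j^{-d}\Phi_j$, where

$$\Phi_j=\frac{2d\,(2\pi\sigma^2)^{-j/2}}{\omega_{d-j}}.$$

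By the chain rule and data processing, with expectations and entropies taken under $\mathbb P$,

$$\begin{aligned}
D(\mathbb P\|\mathbb Q)&\ge\sum_{j=1}^\ell\mathbb E\,D\big(\mathbb P_{y_j,z_j\mid\mathcal G_j}\,\|\,\mathbb Q_{y_j,z_j\mid\mathcal G_j}\big)\\
&\ge\sum_{j=1}^\ell\big[\log\beta-h(y_j,z_j\mid\mathcal G_j)+d\,\mathbb E\log r_j-\log\Phi_j\big].
\end{aligned}$$

All terms are finite, by (4), (5) and the boundedness of $y_j$ and $z_j$. Comparing with (5), we find an index $j\le\ell$ such that

$$h(y_j,z_j\mid\mathcal G_j)\ge h_0-H/\ell+d\,\mathbb E\log r_j-\log\Phi_j. \tag{6}$$

The distance from $z_j$ to $\operatorname{span}(z_1,\dots,z_{j-1})$ is at most $\|G\|r_j\le e^\alpha r_j$. Lemma 1 therefore gives

$$h(z_j\mid\mathcal G_j)\le(d-j)\,\mathbb E\log r_j+\alpha d+\log\omega_{d-j}+\frac j2\log\frac{32\pi e}{j}. \tag{7}$$

Since $(W,y_j,z_j)$ has the law of $(W,y,Gy)$, and conditioning reduces entropy, subtracting (7) from (6) yields

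$$\begin{aligned}
h(y\mid W,Gy)&\ge h(y_j\mid z_j,\mathcal G_j)\\
&\ge h_0-\frac H\ell+j\,\mathbb E\log r_j-\alpha d-\log(2d)-\frac j2\log\frac{144e\,d}{j\alpha^2}.
\end{aligned}$$

The last subtracted expression increases with $j$ for $j\le d$. By (4) and $1\le\alpha d\le\ell\le2\alpha d$, the last four terms together are at least $-C\alpha d\log(1/\alpha)$. ∎

### C. Proof of Theorem 3

Put $d=\lfloor n/N\rfloor$. Since $\zeta\le c$, the number $N\alpha$ is small and $d\ge n/(2N)$. Moreover,

$$\alpha d\ge\tfrac12\sqrt{NPB}\ge1. \tag{8}$$

We may assume that $n=Nd$. Any remaining coordinates of $x_*$ are set to zero by diagonal equations, whose coefficient is a singular value of $M_t$. These equations carry no information.

*The input.* Let $\mu'$ be $\mu$ conditioned on $\|\Gamma\|\le3\sqrt d$. Since $\mathbb E\|\Gamma\|\le2\sqrt d$ under $\mu$ [18], Markov's inequality gives $\mu'\le3\mu$. Give each non-root node $v$ an independent label $L_v\sim\mu'$, with associated matrix $G_v$.

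Independently, draw $\xi$ uniformly from the shell $\{3/4\le\|\xi\|\le1\}\subset\mathbb R^d$. Define

$$z_{\rm root}=\xi,\qquad z_v=G_vz_{p(v)},\qquad x_*=(w_vz_v)_v .$$

Every product of at most $N$ of the matrices $G_v$ has its singular values in $[1-2N\alpha,1+2N\alpha]$. In particular, $\|x_*\|$ and all $\|z_v\|$ lie in $[1/2,2]$.

Write the unknown as $(X_v)_v$ with $X_v\in\mathbb R^d$. Replace each row $m$ of $M_t$ by a block of $d$ equations, as follows:

$$\begin{aligned}
&\text{pin at }v:&& m_vX_v=m_vw_vz_v,\\
&\text{link at }v:&& m_vX_v+m_{p(v)}G_vX_{p(v)}=0 .
\end{aligned}$$

The vector $x_*$ solves these equations, because links are orthogonal to $w$. A pin block depends only on $z_v$, and a link block only on $L_v$.

To prove (a), first replace every $G_v$ by $O_v$. Define $R_{\rm root}=I$ and $R_v=O_vR_{p(v)}$. Substitute $X_v=R_vX_v'$, and multiply each block at $v$ by $R_v^T$. These orthogonal transformations turn the matrix into $M_t\otimes I_d$. Restoring the terms $\sigma\Gamma_v$ changes the matrix by at most $\alpha\||M_t|\|$ in norm, which proves (a).

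*The potential.* For (b), fix the random seed. At any moment, let $\Pi$ be the list of states reached at the ends of the blocks read so far. Its entropy is at most $NPB$. Define the side information

$$\mathcal S=\big((z_v)_{v\text{ marked}},\ (L_v)_{v\text{ unmarked, non-root}}\big).$$

We follow the potential $h(\xi\mid\Pi,\mathcal S)$. Its initial value is $h(\xi)$. The unit ball contains a cube of side $2/\sqrt d$, so

$$h(\xi)\ge-\frac d2\log d+(d-1)\log2. \tag{9}$$

For each block, we first update the marks and then append the new state to $\Pi$.

*Appending a state does not change the potential.* For a pin, or for a link at an unmarked node, the block is determined by $\mathcal S$. The new state is then a function of $(\Pi,\mathcal S)$.

It remains to consider a link at a marked node $v$, whose parent is now marked as well. Given all the values $Z=(z_u)_u$, the labels are independent, and the law of $L_u$ depends only on $(z_u,z_{p(u)})$. Each possible value of $\Pi$ is specified by an intersection of events, each involving a single $L_u$ or a single $z_u$. Hence the labels remain independent given $(Z,\Pi)$, and the conditional law of $L_v$ depends only on $(\Pi,z_v,z_{p(v)})$.

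The pair $(\xi,\mathcal S)$ is a function of $Z$ and the labels other than $L_v$, and $\mathcal S$ contains $z_v$ and $z_{p(v)}$. Thus $L_v$ is independent of $\xi$ given $(\Pi,\mathcal S)$. The same is true of the new state, which is a function of $(\Pi,L_v)$.

*Marking a node costs little.* Suppose that $v$ is about to be marked. Let $W$ consist of $\Pi$ and all of $\mathcal S$ except $L_v$. By admissibility, every ancestor of $v$ is unmarked. Hence $y=z_{p(v)}$ equals $R\xi$ for a matrix $R$ determined by $W$, with $|\log|\det R||\le2N\alpha d$. The potentials before and after the marking are

$$h(y\mid W,L_v)-\mathbb E\log|\det R|\quad\text{and}\quad h(y\mid W,G_vy)-\mathbb E\log|\det R| .$$

To apply Lemma 2, we bound $H$. Let $Z_{\rm m}$ be the values at the marked nodes, and let $L_{\rm u}$ be the labels at the unmarked nodes. Since the labels are independent,

$$H=D(\mu'\|\mu)+I(L_v;W)\le\log3+NPB+I(\xi,L_{\rm u};Z_{\rm m}).$$

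Each $z_u$ lies in $[-2,2]^d$, and its density given $z_{p(u)}$ is at most $3\sigma^{-d}$. Applying the chain rule from the root downwards, and using $\sigma\ge d^{-3/2}/3$, we get

$$I(\xi,L_{\rm u};Z_{\rm m})\le Nd\log(4/\sigma)+N\log3\le Cn\log n .$$

By (8) and $B\ge n\log n$, it follows that $H\le C\alpha^2d^2$.

Lemma 2 now shows that the marking lowers the potential by at most $C\alpha d\log(1/\alpha)$, provided that its hypothesis on $h_0$ holds. There are fewer than $N$ markings, so the accumulated loss is at most $C\zeta d$. For $\zeta\le c$, this bound, (9) and the bound on $\det R$ verify the hypothesis inductively. At the end of the stream, therefore,

$$I(\xi;\Pi,\mathcal S)\le C\zeta d. \tag{10}$$

*From information to error.* The part of $x_*$ on the unmarked nodes is $Y\xi$, where $Y$ is determined by $\mathcal S$ and has smallest singular value at least $\rho(1-2N\alpha)$. Apply $Y^\dagger$ to the corresponding part of $\hat x$, and call the result $\hat\xi$. This vector is a function of $(\Pi,\mathcal S)$.

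Let $\gamma$ be the squared cosine of the angle between $\xi$ and $\hat\xi$, with $\gamma=0$ if $\hat\xi=0$. Since $\|x_*\|\le(1+2N\alpha)\|\xi\|$,

$$\mathrm{RSE}\ge\rho^2(1-CN\alpha)\frac{\|\xi-\hat\xi\|^2}{\|\xi\|^2}\ge\rho^2(1-CN\alpha)(1-\gamma).$$

If $\xi$ were independent of $(\Pi,\mathcal S)$, the moments of $d\gamma$ would be bounded by those of a squared standard Gaussian, so that $\mathbb Ee^{d\gamma/4}\le\sqrt2$. The Donsker–Varadhan inequality and (10) consequently give

$$\frac d4\,\mathbb E\gamma\le C\zeta d+\log\sqrt2$$

under the actual law. As $1/d\le\alpha$, we obtain $\mathbb E\gamma\le C\zeta$. This proves (b). ∎

The proof retains all earlier states. Hence (b) also holds if each block is held by a separate machine of unlimited power, and the machines take turns writing $B$ bits on a common board.

## IV. Worst-case systems

### A. The exact rate for a fixed schedule

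The building block is a path. It combines the extremal weights for polynomial iterations [19] with the Golub–Kahan bidiagonalization [20].

For distinct positive numbers $\lambda_0,\dots,\lambda_\tau$ with Lagrange basis polynomials $l_0,\dots,l_\tau$, put

$$E(\lambda_0,\dots,\lambda_\tau)=\Big(\sum_i|l_i(0)|\Big)^{-1}.$$

Let $\Lambda$ be as in Theorem 1. By the alternation theorem [21], the optimal polynomial $f$ takes the values $\pm\mathcal E_\tau(\Lambda)$ alternately at $\tau+1$ points of $\Lambda$. The numbers $l_i(0)$ also alternate in sign, and $\sum_il_i(0)f(\lambda_i)=1$. At these points, therefore,

$$E(\lambda_0,\dots,\lambda_\tau)=\mathcal E_\tau(\Lambda). \tag{11}$$

**Lemma 3.** *There are a lower bidiagonal matrix $F$ of order $\tau+1$ and a unit vector $u$ such that $F^TF$ has eigenvalues $\lambda_0,\dots,\lambda_\tau$, the vector $Fu$ is a multiple of $e_1$, and $|u_{\tau+1}|\ge E(\lambda_0,\dots,\lambda_\tau)$.*

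*Proof:* Write $E=E(\lambda_0,\dots,\lambda_\tau)$. Let $\Sigma=\operatorname{diag}(\sqrt{\lambda_i})$, and let $a$ be the unit vector with $a_i=\sqrt{E|l_i(0)|}>0$. Apply Gram–Schmidt to the two bases

$$\Sigma a,\Sigma^3a,\dots,\Sigma^{2\tau+1}a\qquad\text{and}\qquad\Sigma^2a,\Sigma^4a,\dots,\Sigma^{2\tau+2}a,$$

obtaining orthogonal matrices $U$ and $V$, respectively. Put $F=U^T\Sigma V$ and $u=V^Ta$.

The $j$th column of $\Sigma V$ lies in the span of the first $j+1$ columns of $U$. The $i$th column of $\Sigma U$ lies in the span of the first $i$ columns of $V$. Hence $F$ is lower bidiagonal. Also, $Fu=U^T\Sigma a$ is a multiple of $e_1$.

Finally, $|u_{\tau+1}|$ is the distance from $a$ to $\operatorname{span}(\Sigma^2a,\dots,\Sigma^{2\tau}a)$. It thus equals $\|f(\Sigma^2)a\|$ for some $f$ with $\deg f\le\tau$ and $f(0)=1$. By the Cauchy–Schwarz inequality,

$$\|f(\Sigma^2)a\|\ge\sum_ia_i^2|f(\lambda_i)|\ge E\Big|\sum_il_i(0)f(\lambda_i)\Big|=E. \qquad ∎$$

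Consider the path $1,\dots,\tau+1$, rooted at $\tau+1$, with $w=u$. The first row of $F$ is a pin at node 1, and row $i+1$ is a link at node $i$. List the rows *in reverse order*. After $k\le\tau$ passes, exactly the nodes $1,\dots,k$ are marked. We have obtained an admissible one-stage scheme with $\rho\ge E$.

*Proof of Theorem 1(ii):* We may assume that $B\ge n\log n$. By (11) and continuity, we can choose $\tau_t+1$ *interior* points of each $\Lambda_t$ so that the corresponding numbers $E_t$ satisfy

$$\prod_tE_t^2\ge\mathcal E^2-\delta/2 .$$

Let $F_t$ and $u^{(t)}$ be given by Lemma 3.

Take as nodes the tuples $v=(v_1,\dots,v_K)$ with $1\le v_t\le\tau_t+1$. The root has all coordinates maximal. The parent of any other node is obtained by increasing its first nonmaximal coordinate by one. Put

$$w_v=\prod_tu^{(t)}_{v_t}.$$

Let $\mathcal V_t$ be the set of nodes whose first $t-1$ coordinates are maximal. It splits into paths along coordinate $t$, and on each path $w$ is proportional to $u^{(t)}$. Form $M_t$ by placing the rows of $F_t$, in reverse order, on every such path. Pin each node outside $\mathcal V_t$, using a singular value of $F_t$ as the coefficient. Then $M_t$ is square, and its squared singular values are interior points of $\Lambda_t$.

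By induction on $t$, the unmarked set at the start of stage $t$ is $\mathcal V_t$. Indeed, this stage marks all but the last node of each path, which leaves $\mathcal V_{t+1}$. A child of a newly marked node is either its predecessor on the path or a node outside $\mathcal V_t$, and so is already marked. The scheme is therefore admissible, and

$$\rho=|w_{\rm root}|\ge\prod_tE_t .$$

Here $N$, $P$ and the $M_t$ do not depend on $n$. Since $B=o(n^2)$, both $\alpha$ and $\zeta$ tend to zero. For large $n$, Theorem 3(a) places the spectrum of $A_t^TA_t$ in $\Lambda_t$. Theorem 3(b) and Markov's inequality give $\Pr(\mathrm{RSE}\le\mathcal E^2-\delta)\to0$. ∎

### B. Growing condition numbers and schedules

The preceding tree has exponentially many nodes in $K$. For Theorem 2 we need a tree whose size is proportional to the number of passes. Each stage will give away one light branch of the tree, much as vertices are moved in the network examples of [8], [9].

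*Proof of Theorem 2(ii):* We may assume that $1\le P\le Q$. The schemes below have $N\le6Q$ nodes and at most $2Q$ passes. The hypothesis on $B$ then gives $\alpha\le C\sqrt c\,Q^{-3/2}$. By taking $c$ small, we make both $\zeta$ and $\alpha\sqrt\kappa$ as small as we wish.

In both schemes, the singular values of $M_t$ lie in $[2,\sqrt\kappa-1]$, and $\||M_t|\|\le\sqrt\kappa$. Theorem 3(a) thus gives inputs with the required spectra. Theorem 3(b) gives $\Pr(\mathrm{RSE}\le\rho^2/2)<1/2$, so the assumed success probability forces

$$\varepsilon>\rho^2/2. \tag{12}$$

*Case 1: $\tau>\sqrt\kappa/100$.* Use the same system in every stage, namely the path of Lemma 3 for $P$ passes and the alternation points of $[4,\kappa/4]$. The signs of a bidiagonal matrix can be removed by changing the signs of rows and columns, so $\||F|\|=\|F\|$. Since $\kappa\ge64$,

$$\rho\ge\mathcal E_P([4,\kappa/4])\ge\Big(\frac{1-4/\sqrt\kappa}{1+4/\sqrt\kappa}\Big)^P\ge e^{-12P/\sqrt\kappa}.$$

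By (12), $P\ge c\sqrt\kappa\log(1/\varepsilon)\ge cQ$.

*Case 2: $\tau\le\sqrt\kappa/100$.* Put

$$g=\Big\lfloor\frac{\kappa}{10^4\tau^2}\Big\rfloor\ge1,\qquad K=\lceil P/\tau\rceil,\qquad J=\lceil K/g\rceil .$$

We let the algorithm idle until stage $K$ ends.

The tree has a *spine* $s_0,\dots,s_J$, with $p(s_j)=s_{j+1}$ and root $s_J$. It also has $K$ *legs*, each a path of $\tau$ nodes. The first $g$ legs hang from $s_0$, the next $g$ from $s_1$, and so on. Thus $N=K\tau+J+1\le6Q$. Before normalization, $w$ equals $2^{-j}\sqrt{g\tau}$ at $s_j$, and $2^{-j}$ on the legs of $s_j$.

Suppose that leg $t$ hangs from $s_j$. In stage $t$, call the earlier legs and the nodes $s_0,\dots,s_{j-1}$ *old*. The matrix $M_t$ has the following rows:

- the pin $e_v^T$ at every old node;
- the link $e_v^T-(w_v/w_{p(v)})e_{p(v)}^T$ at every other non-root node;
- the pin $e_v^T$ at the tip of leg $t$.

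List the links of leg $t$ from the spine towards the tip, followed by the pin at the tip. Each pass then marks one more node of this leg, and $s_j$ stays unmarked throughout the stage. A spine node is first pinned only after its legs and its predecessor have been marked. Hence the scheme is admissible. Since $J=\lceil P/(g\tau)\rceil$,

$$\rho^2\ge w_{\rm root}^2\ge\tfrac38\,4^{-J}\ge\tfrac3{32}\,4^{-P/(g\tau)}. \tag{13}$$

It remains to bound the singular values. The parent entries of the links form a matrix whose columns have disjoint supports and squared norms at most $4+1$. Therefore $\||M_t|\|\le2+\sqrt5<5$.

For the smallest singular value, note that $M_t$ splits into an identity block on the old nodes and a block on the other nodes. Let $X$ be supported on the latter, and put $r=M_tX$. Combining the pin and the $\tau$ links of leg $t$ gives

$$|X_{s_j}|\le\sqrt{g\tau(\tau+1)}\,\|r\| .$$

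On the spine, $X_{s_{i+1}}=(X_{s_i}-r_{s_i})/2$ for $i\ge j$, where $r_{s_i}$ is the residual of the link at $s_i$. Hence

$$\|X_{\rm spine}\|\le2|X_{s_j}|+\|r\|\le4\tau\sqrt g\,\|r\| .$$

Each entry on a leg of $s_i$ equals $X_{s_i}/\sqrt{g\tau}$ plus a partial sum of the link residuals of that leg. It follows that

$$\|X_{\rm legs}\|\le\|X_{\rm spine}\|+\tau\|r\| .$$

Altogether, $\|X\|\le9\tau\sqrt g\,\|r\|$.

Now multiply $M_t$ by $18\tau\sqrt g$. Its singular values then lie in $[2,0.9\sqrt\kappa]$, and $\||M_t|\|\le0.9\sqrt\kappa$, as required. Since $g\ge\kappa/(2\cdot10^4\tau^2)$, inequalities (12) and (13) give

$$\varepsilon>\tfrac1{22}\,e^{-CP\tau/\kappa}.$$

For $\varepsilon\le10^{-3}$, this implies $P\ge c(\kappa/\tau)\log(1/\varepsilon)\ge cQ$. ∎

## V. Conclusion

We have determined the worst-case value of momentum for linear systems whose equations change during the computation. For a fixed schedule and growing dimension, restarting the optimal polynomial iteration at each change is exactly optimal among all algorithms with $o(n^2)$ bits. Under the memory bound of Theorem 2, a system must be kept for order $\sqrt\kappa$ passes to guarantee the full accelerated rate. If it is kept for a bounded number of passes, the unaccelerated rate cannot be improved by more than a constant factor. A scheme that provably accelerates across frequent changes must therefore assume more than the conditioning of the individual systems.

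Our lower bounds use a worst-case order of the rows, fixed within each stage. They do not cover rows drawn independently at random or addressed freely by the solver. It would be interesting to extend the dependence on $\tau$ to those models, and to reduce the exponent 7 in Theorem 2, which we have not tried to optimize.
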